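# Tractable Concave Extensions of Monotone Submodular Functions: Beyond the Square-Root Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract**

Submodular minimization has an exact convex relaxation, the Lovász extension. Its counterpart for maximization, the tightest concave extension, is NP-hard to evaluate, and the standard general substitutes lose a factor of about $\sqrt n$ on $n$ elements. For every normalized monotone submodular function given by a value oracle, we construct a concave extension that, with high probability, is within a factor $n^{1/(5+2\sqrt2)+\epsilon}\approx n^{0.128}$ of the tightest one at every point. After randomized preprocessing, it can be evaluated to inverse-polynomial relative error in polynomial time, by sampling and submodular *minimization*. We prove that this exponent is optimal among polynomial-query schemes that are order-preserving, meaning that, given the same preprocessing transcript, a larger function receives a larger relaxation. If preprocessing is not allowed, the optimal exponent for such schemes is $1/(4+2\sqrt2)$. For unrestricted polynomial-query schemes we prove a lower bound of $n^{1/12}$, and the exact exponent remains open.

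## 1 INTRODUCTION

A function $f:2^V\to\mathbb R$ on $V=\{1,\dots,n\}$ is *submodular* if $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$ for all $S,T\subseteq V$. We write $f(S|T)=f(S\cup T)-f(T)$. Unless stated otherwise, $f$ is also monotone and normalized ($f(\emptyset)=0$), and is accessed through a value oracle.

Iyer, Jegelka and Bilmes [10] develop relaxations for submodular minimization and maximization side by side. Their analogy has one missing piece. Minimization uses the convex Lovász extension. For maximization they observe that a concave extension would be the ideal tool, but the tightest one, $\hat f$, is intractable, so they work with the non-concave multilinear extension. This leaves a basic question:

**Problem:** Find the smallest $\alpha$ such that every $f$ has an efficiently computable concave function $G$ on $[0,1]^n$ with $\hat f\le G\le\alpha\hat f$.

We call $\alpha$ the *gap*.

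**Applications.** Our aim is not a better approximation ratio for a fixed maximization problem, where the continuous greedy algorithm already does well [1]. A concave extension is a single object that serves all constraints. It can enter a convex program as an objective, together with other concave terms, or as a covering constraint. It also gives upper bounds that can only decrease as constraints are added.

**Previous Work.** Evaluating $\hat f$ is NP-hard [15]; see [3, 9] for the polyhedral background. Good concave relaxations are known for special classes. These include sums of weighted matroid rank functions [1, 15], sums of concave over modular functions [10], and $M^\natural$-concave functions (see [13]). Du [2] studies concave bounds for submodular polynomials.

Dughmi, Roughgarden and Yan [4] show that a coordinatewise change of variables makes the multilinear extension concave for matroid rank sums. Their transformation fails for general submodular functions. Dughmi and Vondrák [5] amplify this failure into a polynomial lower bound, with an unspecified exponent, for truthful-in-expectation mechanisms.

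For general $f$, the best gap we know of is $O(\sqrt n)$. It follows from Edmonds' convolution [6], as we recall in Section 2. Replacing $f$ by an explicit surrogate cannot do much better: with polynomially many queries, the best factor for approximating $f$ everywhere is $\sqrt n$ up to logarithmic factors [8, 14].

| Polynomial-query schemes | Upper exponent | Lower exponent |
|---|---|---|
| Explicit surrogates for $f$ | $1/2$ [8] | $1/2$ [8, 14] |
| Order-preserving, no preprocessing | $1/(4+2\sqrt2)\approx0.146$ (Thm. 1) | the same (Thm. 2) |
| Order-preserving, with preprocessing | $1/(5+2\sqrt2)\approx0.128$ (Thm. 1) | the same (Thm. 2) |
| Unrestricted | $1/(5+2\sqrt2)$ (Thm. 1) | $1/12\approx0.083$ (Thm. 3) |

Table 1: Exponents of $n$ in the gap, up to an arbitrarily small $\epsilon$. The classes are defined in Section 2.

Our construction rests on two ideas.

1. Concavity can come from *correlation*. We round a fractional point with a product distribution whose probabilities all increase with one shared random parameter. Diminishing gains along that parameter then pay for the convex directions of the multilinear extension.
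2. This rounding treats small coordinates too generously. We let a submodular minimization decide which elements are rounded and which are charged linearly. A minimum of concave functions is concave, so this step preserves concavity.

Seeking a rounding scheme with a concave expected value is an idea of [4]. Averaging the multilinear extension over scales goes back to Filmus and Ward [7], who use it for local search. Our lower bounds use the level-by-level amplification of [5], the symmetry arguments of [16], and the hidden-set construction of [8, 14].

**Paper Roadmap.** Section 2 fixes the model. Section 3 constructs the extension (Theorem 1). Section 4 proves the matching bound for order-preserving schemes (Theorem 2) and the bound for all schemes (Theorem 3). One calculation is deferred to Appendix A.

## 2 CONTINUOUS RELAXATIONS

**Three extensions.** Consider random sets $R$ with marginals $\Pr[j\in R]=x_j$. The Lovász extension $\breve f(x)$ is the minimum of $\mathbf E f(R)$ over all such $R$ [11, 3], and $\hat f(x)$ is the maximum. The multilinear extension $\tilde f(x)$ is the value when elements are chosen independently. It satisfies $\partial_i\tilde f\ge0$ and $-f(V)\le\partial_{ij}\tilde f\le0$. The function $\hat f$ is nondecreasing, and it is the smallest concave function that dominates $f$ on the vertices of the cube.

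We use three consequences. The first is the thresholding inequality of [10, Lemma 2]:
$$\mathbf E f(R)\ge\breve f(x)\ge\theta f(S)\quad\text{if } x_j\ge\theta\text{ for all }j\in S. \tag{1}$$
The second follows from the definition and monotonicity of $\hat f$:
$$\mathbf E f(R)\le\hat f(y)\quad\text{if }x\le y. \tag{2}$$
The third is (2) for a random set with at most one element:
$$\sum_jx_jf(j)\le\hat f(y)\quad\text{if }0\le x\le y\text{ and }\sum_jx_j\le1. \tag{3}$$

**The square-root bound.** The convolution $\min_X\{f(X)+\sum_{j\notin X}y_jf(j)\}$ is concave in $y$ and dominates $f$ on the vertices. It can be computed by submodular minimization. Taking $X=\{j:y_j\ge n^{-1/2}\}$ and using (1) and (3) shows that it is at most $2\sqrt n\,\hat f(y)$.

**Schemes.** A *scheme* consists of two randomized algorithms.

- The *preprocessing* makes $\mathrm{poly}(n)$ queries to $f$. Its transcript $\pi$ records its random bits, queries and answers. The pair $(\pi,f)$ determines a function $G_{\pi,f}$ on $[0,1]^n$.
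- The *evaluation* receives $\pi$, a point $y$ and an accuracy $\delta$, and makes $\mathrm{poly}(n,1/\delta)$ further queries.

We call $(\pi,f)$ *valid* if $G_{\pi,f}$ is concave, $\hat f\le G_{\pi,f}\le\alpha\hat f$, and for each $y,\delta$ the evaluation returns $(1\pm\delta)G_{\pi,f}(y)$ with probability at least $2/3$. The scheme has *gap* $\alpha$ if, for every $f$, the pair is valid with probability at least $1-1/n$.

A scheme is *order-preserving* if $G_{\pi,f}\le G_{\pi,f'}$ whenever $f\le f'$ pointwise and both functions are consistent with $\pi$. This class contains every surrogate learned during preprocessing, such as one built from the ellipsoid of [8]. It also contains relaxations formed from nonnegative combinations of values of $f$ and minima of such combinations, such as the convolution above. The coefficients may depend arbitrarily on $\pi$.

## 3 A CONCAVE EXTENSION

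Throughout, $\gamma=3-2\sqrt2=1/(3+2\sqrt2)$.

**Theorem 1.** *For every fixed $\epsilon>0$ and all sufficiently large $n$, there is an order-preserving scheme with gap $n^{1/(5+2\sqrt2)+\epsilon}$. There is also one without preprocessing that has gap $n^{1/(4+2\sqrt2)+\epsilon}$. Both run in polynomial time, and both produce extensions: $G(1_S)=f(S)$ for all $S\subseteq V$.*

### 3.1 CONCAVITY FROM CORRELATED ROUNDING

Given $y\in[0,1]^n$, draw $t$ from a density $\mu$ on $(-\infty,1]$. Then include each $j$ independently with probability $x(t,y_j)$, and call the resulting set $R_y$. The next lemma reduces the concavity of $\mathbf Ef(R_y)$, for all $f$ at once, to an inequality in two real variables. Subscripts $t$ and $y$ denote partial derivatives.

**Lemma 1.** *Let $\tau<1$. Suppose that $x$ is continuous, and that $\mu$ and $x$ are twice continuously differentiable on each of the pieces $t\le\tau$ and $t\ge\tau$, with $x_t>0$ and with $x_y,x_{yy}$ bounded. Put $Q=\mu x_y^2/x_t$. Suppose that, for every $y\in[0,1]$,*
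$$Q_t+\mu x_{yy}\le0\ \text{ on both pieces},\qquad Q(\tau^+,y)\le Q(\tau^-,y),\qquad Q(-\infty,y)=0. \tag{4}$$
*Then $y\mapsto\mathbf Ef(R_y)$ is concave for every monotone submodular $f$.*

*Proof.* Fix a point $y$ and a direction $d$. Write $x^i=x(t,y_i)$ and $Q^i=Q(t,y_i)$. Let $F_i(t)\ge0$ and $F_{ij}(t)\le0$ be the first and second partial derivatives of $\tilde f$ at $(x^1,\dots,x^n)$. With $e_i=x^i_yd_i$, the second derivative of $\mathbf Ef(R_y)$ along $d$ is
$$\int\mu\Big(\sum_{i,j}F_{ij}e_ie_j+\sum_iF_i\,x^i_{yy}d_i^2\Big)dt. \tag{5}$$
Since $-2e_ie_j\le e_i^2x^j_t/x^i_t+e_j^2x^i_t/x^j_t$, we have
$$\sum_{i,j}F_{ij}e_ie_j\le\sum_i\frac{e_i^2}{x^i_t}\sum_j|F_{ij}|x^j_t=-\sum_i\frac{e_i^2}{x^i_t}\,F_i'(t).$$
Hence (5) is at most $\sum_id_i^2\int(-Q^iF_i'+\mu x^i_{yy}F_i)\,dt$. Integrating by parts on both pieces turns the $i$th integral into
$$\int(Q^i_t+\mu x^i_{yy})F_i\,dt+\big(Q^i(\tau^+)-Q^i(\tau^-)\big)F_i(\tau)-Q^i(1)F_i(1).$$
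All three terms are nonpositive. □

Solving (4) gives the following rounding.

**Lemma 2.** *For every $\epsilon>0$ and all sufficiently small $a>0$, there is an explicit choice of $\mu$ and $x$ such that:*

1. *$\mathbf Ef(R_y)$ is concave in $y$ for every monotone submodular $f$;*
2. *$a^2\le\Pr[j\in R_y]\le(a+y_j)/2$;*
3. *$\Pr[j\in R_y]\ge a^{\gamma+\epsilon}$ if $y_j=1$.*

The proof is in Appendix A. There $\mu$ is piecewise exponential and $x$ is given by elementary functions, so $R_y$ is easy to sample.

### 3.2 FROM MINIMIZATION TO MAXIMIZATION

By Lemma 2, the rounding respects the marginal $y_j$ whenever $y_j\ge a$. We charge the remaining elements linearly. Preprocessing reduces these charges by measuring gains relative to a small random set.

*Proof of Theorem 1.* Let
$$\beta=n^{1/(5+2\sqrt2)},\qquad a=\beta^2/n,\qquad A=a^{-\gamma-\epsilon/2}.$$
Then $a^{-\gamma}=\beta$, so $A\le\beta n^{\epsilon/2}$. Take $R_y$ from Lemma 2, applied with $\epsilon/2$.

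**Preprocessing.** Query all singletons, and let $V_i$ consist of the $i$ elements of smallest value, for $0\le i\le n$. Let $Z_i$ contain each element of $V_i$ independently with probability $\beta/n$. Draw $N=n^3$ independent copies $Z_i^1,\dots,Z_i^N$ and query their values. Define
$$c_i=\frac1N\sum_sf(Z_i^s),\qquad g_i(S)=\frac1N\sum_sf(S|Z_i^s).$$
Each $g_i$ is normalized, monotone and submodular, and $g_i\le f\le c_i+g_i$. By Hoeffding's inequality, with probability at least $1-1/n$ we have, for all $i$ and $j$,
$$\frac1N\sum_s|Z_i^s|\le2\beta,\qquad g_i(j)\le\mathbf Ef(j|Z_i)+\frac{f(j)}n. \tag{6}$$

**The extension.** Define
$$J_{i,X}(y)=c_i+A\,\mathbf Eg_i(R_y\cap X)+\sum_{j\notin X}y_j\,g_i(j),$$
$$W(y)=\tilde f(y)+nf(V)\sum_jy_j(1-y_j),$$
$$G(y)=\min\Big\{W(y),\ \min_{0\le i\le n}\ \min_{X\subseteq V}J_{i,X}(y)\Big\}.$$
Each $J_{i,X}$ is concave, by Lemma 2 applied to $S\mapsto g_i(S\cap X)$. The Hessian of $\tilde f$ has norm at most $nf(V)$, so $W$ is concave. Hence $G$ is concave.

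By (1) and Lemma 2,
$$J_{i,X}(1_S)\ge c_i+g_i(S\cap X)+g_i(S\setminus X)\ge f(S).$$
Also $W(1_S)=f(S)$. Thus $G$ is a concave extension of $f$, and therefore $G\ge\hat f$.

For a fixed transcript, each of $W(y)$ and $J_{i,X}(y)$ is a constant plus a nonnegative combination of values of $f$. So the scheme is order-preserving.

**The gap.** Assume (6), fix $y$, and put $\phi=\hat f(y)$. Choose $i$ with $V_i=\{j:f(j)\le2\phi\}$, and let $X=\{j:y_j\ge a\}$. We bound the terms of $J_{i,X}(y)$ in turn.

By (6) and subadditivity, $c_i\le4\beta\phi$. The marginals of $R_y\cap X$ are at most $y$, so the second term is at most $A\phi$ by (2).

The elements outside $V_i$ have total $y$-mass less than one, since otherwise (3) would give $\phi>2\phi$. By (3) again, they contribute at most $\phi$ to the last term.

It remains to treat $V_i\setminus X$. Let $R$ contain each $j\in V_i\setminus X$ independently with probability $y_j/\beta$. This probability is at most $\beta/n$, so we can couple $R\subseteq Z_i$. Then
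$$\phi\ge\mathbf Ef(R)=\sum_{j\in V_i\setminus X}\frac{y_j}\beta\,\mathbf Ef\big(j\,\big|\,R\cap\{1,\dots,j-1\}\big)\ge\sum_{j\in V_i\setminus X}\frac{y_j}\beta\,\mathbf Ef(j|Z_i).$$
The error terms from (6) add at most $\sum_jy_jf(j)/n\le\phi$. Altogether $G(y)\le(5\beta+A+2)\phi\le\beta n^\epsilon\phi$ for large $n$.

**Evaluation.** Let $\sigma=\sum_jy_jf(j)=J_{0,\emptyset}(y)$. By (3), $\sigma/n\le G(y)\le\sigma$. So we may assume $\sigma>0$, and additive error $\delta\sigma/n$ suffices.

If $j\in X$ and $g_i(j)>n^2\sigma$, then $J_{i,X}(y)\ge a^2g_i(j)>\sigma$. We may therefore exclude such elements from $X$, after which $0\le g_i(R_y\cap X)\le n^3\sigma$.

Replace the expectation in $J_{i,X}$ by an average over $\mathrm{poly}(n,1/\delta)$ samples of $R_y$. By Hoeffding's inequality and a union bound, with high probability this is accurate enough for all of the at most $(n+1)2^n$ remaining pairs $(i,X)$. For each $i$ the resulting function of $X$ is submodular, so it can be minimized in polynomial time [12].

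Finally, $\tilde f(y)$ is the expectation of $\sum_jy_jf(j|R\cap\{1,\dots,j-1\})$ under independent rounding of $y$. This variable lies in $[0,\sigma]$, so sampling also estimates $W(y)$ to the required accuracy.

**Without preprocessing.** Take $\beta=n^{1/(4+2\sqrt2)}$ and $a=\beta/n$, so that again $a^{-\gamma}=\beta$. Use only $i=0$, for which $c_0=0$ and $g_0=f$. With $X=\{j:y_j\ge a\}$, inequality (3) gives $\sum_{j\notin X}y_jf(j)\le\beta\phi$. The gap is at most $A+\beta$, and the rest of the proof is unchanged. □

## 4 LOWER BOUNDS

The bounds below count only queries, and do not require $G$ to agree with $f$ on the vertices. Let $D=\log^2n$, and let $K$ be an integer with $n^{\Omega(1)}\le K\le\sqrt n$. *Negligible* means $n^{-\omega(1)}$. A random function $f'$ *looks like* $f$ if $\Pr[f'(S)\ne f(S)]$ is negligible, uniformly over fixed sets $S$.

### 4.1 COMMON TOOLS

A concave function can be maximized almost exactly. Any scheme therefore yields an estimate of $\max\{f(S):S\subseteq B,\ |S|\le K\}$ that is almost monotone in $B$.

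**Lemma 3.** *Consider a scheme with gap $\alpha\le n$. There are numbers $E(B,f)\in[0,K]$, defined for $B\subseteq V$ and for $f$ with all $f(j)\le1$, such that the following hold up to an additive error of $O(K/n)$.*

- *(a) If $B'\subseteq B$, then $E(B',f)\le E(B,f)$.*
- *(b) If $f(S)=K$ for some $S\subseteq B$ with $|S|=K$, then $E(B,f)\ge K/2$.*
- *(c) If $f(S)\le\psi(|S|)$ for all $S\subseteq B$, with $\psi$ concave and nondecreasing, then $E(B,f)\le\alpha(\psi(K)+1)$.*
- *(d) If $B,f$ are fixed and $f'$ looks like $f$, then $\mathbf E\,E(B,f')=E(B,f)$.*
- *(e) If the scheme is order-preserving and $f\le f'$, then $E(B,f)\le E(B,f')+K\nu$. Here $\nu$ is the probability that $f$ and $f'$ give different transcripts on the same random bits.*

*Proof.* Let $(\pi,f)$ be valid and $G=G_{\pi,f}$, so that $0\le G\le n^2$. For $U$ uniform on $[1/4,3/4]^n$, define
$$\bar G(y)=\mathbf E\,G\big((1-1/n)y+U/n\big).$$
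Let $M$ be the maximum of $\bar G$ over the points $y\in[0,1]^n$ supported on $B$ with $\sum_jy_j\le K$.

The function $\bar G$ is concave. Its $j$th partial derivative is $2(n-1)$ times the expected difference between the values of $G$ at $U_j=3/4$ and at $U_j=1/4$. So its gradient is polynomially bounded, and both its values and its gradients can be estimated to inverse-polynomial accuracy by sampling. Projected gradient ascent then estimates $M$ within $1/n$, with probability at least $1-1/n$, using polynomially many queries.

Run the preprocessing and then this procedure, and clip the result to $[0,K]$. Let $E(B,f)$ be the expected output. Invalid transcripts and estimation errors affect it by $O(K/n)$.

Claims (a) and (e) follow from the definition of $M$. Claim (b) follows from $\bar G(1_S)\ge(1-1/n)G(1_S)$.

For (c), Jensen's inequality gives $\hat f(y)\le\psi(K)$ at feasible $y$. Raising each marginal by at most $1/n$ raises $\hat f$ by at most one, because randomly deleting the excess removes at most one element in expectation.

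For (d), run the whole algorithm on $f$ and $f'$ with the same random bits. By a union bound over the queries made on $f$, the two runs agree except with negligible probability. □

All our hard functions have the same form. For a nonnegative monotone submodular function $H$ on $B\subseteq V$, not necessarily normalized, define
$$\langle H\rangle_B(S)=\min\Big\{K,\ |S|,\ \min_{X\subseteq S\cap B}\big(H(X)+|S\setminus X|\big)\Big\}. \tag{7}$$

**Lemma 4.** *The function $\langle H\rangle_B$ is normalized, monotone and submodular, and its singleton values are at most one.*

*Proof.* Resetting $H(\emptyset)$ to zero preserves monotonicity and submodularity, and absorbs the term $|S|$ into the inner minimum. Let $X,X'$ attain that minimum for $S,S'$. Using $X\cup X'$ for $S\cup S'$ and $X\cap X'$ for $S\cap S'$ proves submodularity. If $S\subseteq S'$, using $X'\cap S$ for $S$ proves monotonicity. Truncation at $K$ preserves both properties, and $0\le\langle H\rangle_B(S)\le|S|$. □

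**Lemma 5.** *Fix $B',S\subseteq V$. Obtain $B$ by adding each element outside $B'$ to $B'$ independently, with probability at most $1/K$. Except with negligible probability, $|S\cap(B\setminus B')|\le D$ or $|S\setminus B|\ge K$.*

*Proof.* A fixed set of at most $2K$ elements outside $B'$ has more than $D$ members in $B$ with negligible probability. If $|S\setminus B'|\le2K$, this gives the first alternative. Otherwise, apply it to $2K$ elements of $S\setminus B'$ to obtain the second. □

We say that a function of two nonnegative variables has *diminishing gains* if both partial derivatives are nonnegative and nonincreasing in both variables. Composing such a function with two nonnegative modular functions gives a monotone submodular function.

### 4.2 ORDER-PRESERVING SCHEMES

**Theorem 2.** *For every $\epsilon>0$, every order-preserving scheme has gap at least $n^{1/(5+2\sqrt2)-\epsilon}$ for all sufficiently large $n$. If it has no preprocessing, its gap is at least $n^{1/(4+2\sqrt2)-\epsilon}$.*

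Put $b=2-\sqrt2$ and $q=(2-b)/(1-b)=2+\sqrt2$, so that $q/b=3+2\sqrt2$. The next lemma hides a random reweighting of relative size $\eta$ at a cost of order $\eta^2$.

**Lemma 6.** *For all sufficiently small $\eta>0$ there are a number $\rho=1+(1+o(1))(q-1)\eta^2/2$, where $o(1)$ refers to $\eta\to0$, and a function $\Phi$ on $(0,\infty)^2$ with diminishing gains, such that:*

1. *$\Phi(x,x')\ge\big(((1+\eta)x+(1-\eta)x')/\rho\big)^b$;*
2. *$\Phi(x,x')\ge(x+x')^b$, with equality if $x-x'\le\eta^2(x+x')$.*

*Proof.* Let $\kappa=(1-b)(1-\sqrt\eta)$ and $\rho=1+\eta^3+\eta^2/(2\kappa)$. Define $g$ on $[-1,1]$ by
$$g(z)=\begin{cases}\rho,&z\le\eta^2,\\ \rho+\kappa(z-\eta^2)^2/2,&\eta^2\le z\le\eta^2+\eta/\kappa,\\ 1+\eta z,&z\ge\eta^2+\eta/\kappa.\end{cases}$$
This function is convex and continuously differentiable, with $0\le g'\le\eta$ and $g(z)\ge\max\{\rho,1+\eta z\}$. Put $s=x+x'$, $z=(x-x')/s$, $P=s\,g(z)$ and $\Phi=(P/\rho)^b$. Both numbered claims follow.

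The first derivatives of $P$ are $g+(1-z)g'$ and $g-(1+z)g'$, and both are at least $1-2\eta$. The second derivatives are
$$P_{xx}=(1-z)^2g''/s,\qquad P_{x'x'}=(1+z)^2g''/s,\qquad P_{xx'}=-(1-z^2)g''/s.$$
The derivative $\Phi_{ij}$ has the sign of $PP_{ij}-(1-b)P_iP_j$. This is negative for the mixed derivative, and wherever $g''=0$. In the remaining case $z=O(\eta)$, and
$$PP_{ii}\le\kappa(1+O(\eta))\le(1-b)(1-2\eta)^2.$$
Since the first derivatives are continuous, $\Phi$ has diminishing gains. □

*Proof of Theorem 2.* We may assume $\alpha\le n$. Let $K=\lfloor n^{1/(5+2\sqrt2+2\epsilon)}\rfloor$, and let $B$ contain each element independently with probability $1/K$. For independent uniform signs $\xi_t(j)$, define weights
$$w_0(j)=1/K,\qquad w_t(j)=w_{t-1}(j)\,(1+\eta\xi_t(j))/\rho\quad(1\le t\le m).$$
We write $w_t(X)=\sum_{j\in X}w_t(j)$.

**Choosing $\eta$ and $m$.** If $\sum_t\xi_t(j)\ge q\eta m$, then $w_m(j)\ge e^{m\Gamma}w_0(j)$, where
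$$\Gamma=\frac{q\eta}2\log\frac{1+\eta}{1-\eta}+\frac12\log(1-\eta^2)-\log\rho=(1+o(1))\frac{q\eta^2}2.$$
By Stirling's formula, this event has probability $e^{-mI-O(\log m)}$. Here $I=(1+o(1))q^2\eta^2/2$ is the relative entropy of a coin with heads probability $(1+q\eta)/2$ from a fair coin.

Fix $\eta$ so small that $I/\Gamma<q+b\epsilon$, and let $m=\lceil\log K/(b\Gamma)\rceil=O(\log n)$. Independently for each $j$, the event that $j\in B$ and $w_m(j)\ge K^{1/b-1}$ has probability at least $K^{-4-2\sqrt2-\epsilon}$. The expected number of such elements is at least $K^{1+\epsilon}$, so with probability $1-o(1)$ there are at least $K$ of them.

**The two ends of the chain.** Let $C_t=(m-t+1)D$ and
$$f_t=\big\langle X\mapsto C_t+w_t(X)^b\big\rangle_B.$$
Let $S$ consist of $K$ elements as above. Every $X\subseteq S$ has $w_m(X)^b\ge K^{1-b}|X|^b\ge|X|$, so $f_m(S)=K$. At the other end, $f_0(S)\le C_0+(|S|/K)^b$ for all $S\subseteq B$. By Lemma 3(b,c),
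$$\mathbf E\,E(B,f_m)\ge K/3,\qquad E(B,f_0)=O(\alpha\log^3n). \tag{8}$$

**One step.** Let $c=D^{1/b}$. For $X\subseteq B$, let $X^+$ and $X^-$ be its elements with $\xi_t=1$ and $\xi_t=-1$. Define
$$H'(X)=C_t+\Phi\big(c/2+w_{t-1}(X^+),\ c/2+w_{t-1}(X^-)\big),\qquad\bar H(X)=C_t+(c+w_{t-1}(X))^b,$$
and put $f_t'=\langle H'\rangle_B$ and $\bar f_t=\langle\bar H\rangle_B$. Lemma 6 and the inequality $(c+s)^b\le D+s^b$ give
$$f_t\le f_t',\qquad\bar f_t\le f_t',\qquad\bar f_t\le f_{t-1}. \tag{9}$$

Condition on $B$ and on the signs before step $t$. We claim that $f_t'$ looks like $\bar f_t$.

Fix $S$, and let $X$ attain the inner minimum in (7) for $\bar H$. This set does not depend on $\xi_t$. Put $s=c+w_{t-1}(X)$. Removing an element $j$ from $X$ cannot improve the minimum. By concavity, therefore,
$$b\,w_{t-1}(j)s^{b-1}\le\bar H(X)-\bar H(X\setminus j)\le1.$$
Since $s^b\ge D$, we get $w_{t-1}(j)\le s/(bD)$ for all $j\in X$. Hoeffding's inequality now gives
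$$\Pr\Big[\sum_{j\in X}\xi_t(j)w_{t-1}(j)>\eta^2s\Big]\le e^{-\eta^4bD/2}.$$
Outside this negligible event, $H'(X)=\bar H(X)$, and so $f_t'(S)\le\bar f_t(S)$. Together with (9), this proves the claim.

**Preprocessing does not separate the functions.** Each function above has the form $\langle H\rangle_B$ with $H\ge D$. Apply Lemma 5 with $B'=\emptyset$. For fixed $S$, all these functions equal $\min\{K,|S|\}$ at $S$, except with negligible probability over $B$. On common random bits they therefore all produce the transcript of $S\mapsto\min\{K,|S|\}$, except with negligible probability.

By Lemma 3(d,e), up to errors of $O(K/n)$,
$$\mathbf E\,E(B,f_t)\le\mathbf E\,E(B,f_t')=\mathbf E\,E(B,\bar f_t)\le\mathbf E\,E(B,f_{t-1}).$$
Summing over $t$ and using (8) gives $\alpha=\Omega(K/\log^3n)$, which proves the first bound.

Without preprocessing, the transcripts always agree. We may then take $B=V$ and $K=\lfloor n^{1/(4+2\sqrt2+2\epsilon)}\rfloor$, and the same argument gives the second bound. □

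### 4.3 UNRESTRICTED SCHEMES

**Theorem 3.** *Every scheme has gap at least $n^{1/12}$ for all sufficiently large $n$.*

We can no longer compare the relaxations of two different functions. Instead we build one function that looks like $f_t$ to an algorithm given a set $B_t$, and like $f_{t+1}$ to an algorithm given only a subset $B_{t+1}$. In this subsection $b=3/5$ and $\lambda=\frac45(7/4)^b\approx1.119$.

**Lemma 7.** *Set $\Psi(0,0)=0$, and otherwise*
$$\Psi(x,x')=\begin{cases}(x+x')^b,&x\le x'/2,\\ (3/2)^b\,x'^{\,b-1}(2x+4x')/5,&x'/2\le x\le6x'/7,\\ \lambda\,x^{b-1}(x+18x'/49),&x\ge6x'/7.\end{cases}$$
*Then $\Psi$ has diminishing gains, $\Psi(x,x')\ge(x+x')^b$, and $\Psi(x,0)=\lambda x^b$.*

*Proof.* For fixed $x'$, the second piece is the tangent to the first at $x=x'/2$. At $(6,7)$, the last two pieces both have value $\frac87(21/2)^b$ and $x$-derivative $\frac2{35}(21/2)^b$. All pieces are homogeneous of degree $b$, so Euler's identity shows that $\Psi$ is continuously differentiable away from the origin.

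The first piece has diminishing gains. In the other two, the first derivatives are positive and the mixed derivative is negative. In the second piece, $\Psi_{xx}=0$ and $\Psi_{x'x'}$ has the sign of $7x-6x'$. In the third, $\Psi_{x'x'}=0$ and $\Psi_{xx}$ has the sign of $6x'-7x$. So $\Psi$ has diminishing gains.

The lower bound holds in the second piece because a tangent dominates a concave function. In the third piece,
$$\Psi_x\ge\tfrac37\lambda x^{b-1}>\tfrac{18}{49}\lambda x^{b-1}=\Psi_{x'}.$$
Thus the bound persists as $x$ increases with $x+x'$ fixed. □

*Proof of Theorem 3.* Assume $\alpha\le n$. Let $K=\lceil n^{0.084}\rceil$, $p=0.33$ and $m=\lceil\log K/\log\lambda\rceil$. Let $B_0$ contain each element independently with probability $1/K$. Let $B_{t+1}$ retain each element of $B_t$ independently with probability $p$. With $C_t=(m-t+1)D$ and $a_t=K^{1-b}\lambda^{t-m}$, define for $X\subseteq B_t$
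$$H_t(X)=C_t+a_t|X|^b,$$
$$H_t'(X)=C_{t+1}+D\cdot\mathbf 1[X\not\subseteq B_{t+1}]+a_t\Psi\big(|X\cap B_{t+1}|,\ |X\setminus B_{t+1}|\big).$$
Put $f_t=\langle H_t\rangle_{B_t}$ and $f_t'=\langle H_t'\rangle_{B_t}$. By Lemma 7, $H_t'=H_{t+1}$ on subsets of $B_{t+1}$, and $H_t'\ge H_t$ on all other subsets of $B_t$.

**Given $B_t$, the function $f_t'$ looks like $f_t$.** Fix $S$, and let $s=|S\cap B_t|$ and $x=|S\cap B_{t+1}|$. If $s\le D$, both functions equal $\min\{K,|S|\}$. Otherwise $0.3s\le x\le s/3$ except with negligible probability, and we assume this.

By concavity in $|X|$, the inner minimum defining $f_t(S)$ is attained at $X=\emptyset$ or at $X=S\cap B_t$. The first choice is worse than the term $|S|$. At the second, $H_t'=H_t$. Hence $f_t'(S)\le f_t(S)$.

For the reverse inequality, only the sets $X\subseteq B_{t+1}$ need attention. If one of them beats $|S|$, then by concavity the best is $X=S\cap B_{t+1}$, and $H_t'(X)<x$. Since $C_t\le2C_{t+1}$ and $s^b\le3x^b$,
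$$H_t(S\cap B_t)\le3H_t'(X)\le H_t'(X)+2x\le H_t'(X)+s-x.$$
So this choice of $X$ also has value at least $f_t(S)$.

**Given $B_{t+1}$, the function $f_t'$ looks like $f_{t+1}$.** Conditionally on $B_{t+1}$, the other elements belong to $B_t$ independently, each with probability at most $1/K$. Fix $S$ and apply Lemma 5.

If $|S\setminus B_t|\ge K$, both functions equal $K$. If $|S\cap(B_t\setminus B_{t+1})|\le D$, consider any $X\subseteq S\cap B_t$ with $X\not\subseteq B_{t+1}$. Replacing it by $X\cap B_{t+1}$ lowers $H_t'$ by at least $D$ and raises $|S\setminus X|$ by at most $D$. So the inner minimum is attained inside $B_{t+1}$, and again $f_t'(S)=f_{t+1}(S)$.

**Conclusion.** By Lemma 3(a,d), up to errors of $O(K/n)$,
$$\mathbf E\,E(B_{t+1},f_{t+1})=\mathbf E\,E(B_{t+1},f_t')\le\mathbf E\,E(B_t,f_t')=\mathbf E\,E(B_t,f_t).$$
Since $a_0K^b\le1$, Lemma 3(c) gives $E(B_0,f_0)=O(\alpha\log^3n)$.

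At the other end, $f_m(S)=\min\{K,|S|\}$. We have $\log(1/p)/\log\lambda<9.85$ and $0.084\cdot11.85<1$. For large $n$, therefore,
$$\mathbf E|B_m|=np^m/K\ge pnK^{-10.85}\ge2K.$$
So $|B_m|\ge K$ with probability $1-o(1)$, and Lemma 3(b) gives $\mathbf E\,E(B_m,f_m)\ge K/3$. Thus $\alpha=\Omega(n^{0.084}/\log^3n)$, which exceeds $n^{1/12}$ for large $n$. □

## 5 DISCUSSION

A concave extension that keeps access to the oracle can be polynomially more accurate than an explicit surrogate for $f$. Ours is evaluated by submodular minimization, which gives another link between the two problems studied in [10]. Its exponent is optimal among order-preserving schemes.

We have not determined the exponent for unrestricted schemes, which lies between $1/12$ and $1/(5+2\sqrt2)$. By Theorem 2, any improvement of the upper bound must sometimes give a larger function a smaller relaxed value, even when preprocessing cannot tell the two functions apart. Non-monotone functions and deterministic evaluation are also outside the scope of our construction.

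## References

[1] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing*, 40(6):1740–1766, 2011.

[2] D. Du. Concave roofs and downward recovery for DR-submodular polynomial maximization. arXiv:2610.04027, 2026.

[3] S. Dughmi. Submodular functions: Extensions, distributions, and algorithms. A survey. arXiv:0912.0322, 2009.

[4] S. Dughmi, T. Roughgarden, and Q. Yan. From convex optimization to randomized mechanisms: Toward optimal combinatorial auctions. In *STOC*, 2011.

[5] S. Dughmi and J. Vondrák. Limitations of randomized mechanisms for combinatorial auctions. In *FOCS*, 2011.

[6] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.

[7] Y. Filmus and J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM Journal on Computing*, 43(2):514–542, 2014.

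[8] M. Goemans, N. Harvey, S. Iwata, and V. Mirrokni. Approximating submodular functions everywhere. In *SODA*, 2009.

[9] R. Iyer and J. Bilmes. Polyhedral aspects of submodularity, convexity and concavity. arXiv:1506.07329, 2015.

[10] R. Iyer, S. Jegelka, and J. Bilmes. Monotone closure of relaxed constraints in submodular optimization: Connections between minimization and maximization. In *UAI*, 2014. Extended version.

[11] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 1983.

[12] A. Schrijver. A combinatorial algorithm minimizing submodular functions in strongly polynomial time. *Journal of Combinatorial Theory, Series B*, 80(2):346–355, 2000.

[13] T. Soma and Y. Yoshida. A new approximation guarantee for monotone submodular function maximization via discrete convexity. arXiv:1709.02910, 2017.

[14] Z. Svitkina and L. Fleischer. Submodular approximation: Sampling-based algorithms and lower bounds. In *FOCS*, 2008.

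[15] J. Vondrák. *Submodularity in combinatorial optimization*. PhD thesis, Charles University, 2007.

[16] J. Vondrák. Symmetry and approximability of submodular maximization problems. In *FOCS*, 2009.

## A Proof of Lemma 2

We work in logarithmic coordinates. To leading order, condition (4) then becomes $(2h_t-1)(2h_v-1)\le1$. The function $(\sqrt t+\sqrt v)^2/2$ satisfies this with equality, and it reaches the cap $v$ at $t=(\sqrt2-1)^2v=\gamma v$. This is where the exponent comes from. The proof smooths the cap and adds slack.

*Proof.* Assume $\epsilon\le1/10$. We prove the lemma with $5\epsilon$ in place of $\epsilon$. Put
$$L=1+1/a,\qquad\Lambda=\log L,\qquad v=\frac{\log(1+y/a)}{\Lambda}\in[0,1],\qquad\tau=\epsilon^5.$$
Let $\chi(u)=u$ for $u\le0$ and $\chi(u)=\epsilon\tanh(u/\epsilon)$ for $u\ge0$. This function is twice continuously differentiable. For $t\in[\tau,1]$, define
$$\ell=v+\epsilon,\qquad k=\tfrac12(\sqrt t+\sqrt\ell)^2,\qquad h^0=\ell+\chi(k-\ell),\qquad h=(1-\epsilon)h^0-2\epsilon.$$
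The rounding is
$$\begin{aligned}x(t,y)&=\tfrac a2L^{h(t,v)},&\mu(t)&=\mu_0L^{-(t-\tau)}&&(\tau\le t\le1),\\ x(t,y)&=e^{t-\tau}x(\tau,y),&\mu(t)&=\mu_0e^{\epsilon(t-\tau)}&&(t\le\tau).\end{aligned}$$
Here $\mu_0$ normalizes $\mu$, and $\mu_0\ge(1/\epsilon+1/\Lambda)^{-1}\ge\epsilon/2$ for small $a$.

**Marginals.** We have $0\le h^0\le v+2\epsilon$, so $-2\epsilon\le h\le v$. The upper bound gives $x\le(a+y)/2\le1$. The lower bound, integrated over $t\le\tau$, gives
$$\mathbf E\,x\ge\frac{\mu_0}{1+\epsilon}\cdot\frac a2L^{-2\epsilon}\ge a^2$$
for small $a$.

Now let $y=1$, and let $t\in[t_1,t_1+1/\Lambda]$ with $t_1=\gamma(1+\epsilon)$. Then $k\ge\ell$, so $h\ge1-3\epsilon$ and $x\ge L^{-3\epsilon}/2$. This interval has probability at least $\mu_0L^{-\gamma-\epsilon}/(e\Lambda)$. Hence $\mathbf E\,x\ge a^{\gamma+5\epsilon}$ for small $a$.

**Condition (4) for $t\ge\tau$.** Put $r=\sqrt{t/\ell}$ and $\omega=\chi'(k-\ell)\in(0,1]$. Then
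$$h^0_t=\frac{\omega(1+1/r)}2>0,\qquad h^0_v=1-\omega+\frac{\omega(1+r)}2\ge\frac12,$$
and
$$(2h^0_t-1)(2h^0_v-1)=1-(1-\omega)\big(2-\omega(1/r-r)\big).$$
If $\omega<1$, then $k>\ell$, so $r>\sqrt2-1$ and $1/r-r<2$. The product is therefore always at most one. Equivalently $1/h^0_t+1/h^0_v\ge2$, and so
$$1/h_t+1/h_v\ge2/(1-\epsilon)\ge2+2\epsilon.$$

Differentiating gives
$$x_t=\Lambda xh_t,\qquad x_y=\frac{xh_v}{a+y},\qquad x_{yy}=\frac{x\,(h_v^2-h_v+h_{vv}/\Lambda)}{(a+y)^2}.$$
Consequently,
$$Q_t+\mu x_{yy}=\frac{\mu x}{(a+y)^2}\left[h_v^2\Big(2-\frac1{h_t}-\frac1{h_v}\Big)+\frac{h_{vv}+\partial_t(h_v^2/h_t)}\Lambda\right].$$
The first term in brackets is at most $-\epsilon(1-\epsilon)^2/2$. The numerator of the second is continuous on the compact set $[\tau,1]\times[0,1]$ and does not depend on $a$. So the bracket is negative once $a$ is small.

**Condition (4) for $t\le\tau$.** Here $x_t=x$. With derivatives of $h$ taken at $t=\tau$, we have $Q=\mu xh_v^2/(a+y)^2$ and
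$$Q_t+\mu x_{yy}=\frac{\mu x}{(a+y)^2}\Big[h_v\big((2+\epsilon)h_v-1\big)+\frac{h_{vv}}\Lambda\Big].$$
At $t=\tau$ we have $r\le\epsilon^2$ and $\omega=1$. Thus
$$(2+\epsilon)h_v\le(1+\epsilon/2)(1-\epsilon)(1+\epsilon^2)\le1-\epsilon/4,$$
and the bracket is again negative for small $a$.

Finally, $Q\to0$ as $t\to-\infty$, and $Q(\tau^+,y)/Q(\tau^-,y)=1/(\Lambda h_t)\le1$ for small $a$. Lemma 1 now gives concavity. □
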